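# Chaotic recall order in a homogeneous working memory model with slow adaptation and high gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks in which order a modular working memory network recalls its items. We take the homogeneous, noise-free network of Villani, Jafarian, Lansner and Johansson, with $N$ hypercolumns, and allow $m\ge3$ stored items. We study the synchronized network, with the coupling in their synchronization range and the adaptation time constant large in terms of $m$ and $N$. In the winner-take-all (infinite gain) limit, for every $m\ge3$ and $N\ge2$, the initial states in a bounded set that produce any given list of $n$ recalls have measure exponentially small in $n$. Hence almost no initial state leads to a periodic recall order. For the softmax network at any sufficiently large finite gain, and for $N$ large in terms of $m$, we prove that the topological entropy is positive. In that regime, every prescribed sequence of orderings of the items is displayed, with bounded gaps, by some solution.

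## I. Introduction

In a free recall experiment, a subject holds a list of items in working memory and reports them in any order. A model of free recall therefore has to account for two things: that the items are reactivated, and the order in which this happens.

The modular attractor network of [2] explains reactivation by neural adaptation. An active pattern tires, and another one takes over. Villani, Jafarian, Lansner and Johansson [1] analyzed a homogeneous version with $N$ hypercolumns and two items. They proved synchronization for $g_a/\tau<\omega<g_a/(\tau-1)$, where $\omega$ is the coupling and $g_a,\tau$ are the strength and time constant of adaptation. They also obtained a recall cycle from a Hopf bifurcation. Cluster synchronization in such networks is studied in [3]. Li, Liu, Liu and Hu [4] gave Hopf and global stability conditions for more general weights, and observed a strange attractor numerically for three overlapping patterns.

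Two items can only alternate, so the question of order first arises with $m\ge3$ items. As the items are identical and the least adapted one is favored, one might expect them to settle into a fixed rotation. We show that this expectation fails in the coupling range of [1] when $\tau$ is large in terms of $m$ and $N$.

- In the infinite gain limit, for all $m\ge3$ and $N\ge2$, the recall order is aperiodic for almost every synchronized initial state (Proposition 2). The proof uses coordinates in which every change of the active item is an averaging operation, which gives a maximum principle for the difference of two solutions.
- At large finite gain, and for $N$ large in terms of $m$, one binary choice can be prescribed freely in every $m-1$ recalls (Proposition 3). These choices generate all orderings of the items.

We know of no earlier proof of chaos for this model. Related results concern other systems: the switched arrival system [5], the unfolding of a $D_3$-symmetric Takens–Bogdanov point [6] and, numerically, symmetric Lotka–Volterra competition with memory [7]. Two of our tools are borrowed. Invariant cones in coordinates that are conserved between collisions come from Wojtkowski's work on falling balls [8]. The fixed point argument for Proposition 3 is a form of the covering relations of [9].

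Section II sets up the model. Section III treats synchronization, the infinite gain limit and finite gain, in that order. Section IV gives conclusions and limitations.

## II. Problem formulation

Hypercolumn $i\in\{1,\dots,N\}$ has activation $s_i\in\mathbb R^m$, adaptation $a_i\in\mathbb R^m$ and output $\sigma(s_i)$, where $\sigma(s)_j=e^{s_j}/\sum_l e^{s_l}$. Item $j$ is the pattern in which minicolumn $j$ is active in every hypercolumn.

**Assumption 1.** As in [1], two minicolumns in different hypercolumns are coupled with weight $\omega/2>0$ if they belong to the same item, and with weight $-\omega/2$ otherwise.

With $\kappa=(N-1)\omega$, $g_a>0$ and $\tau>1$, the network obeys
$$\dot s_i=-s_i-a_i-\tfrac\kappa2\mathbf 1+\omega\sum_{k\ne i}\sigma(s_k),\qquad \tau\dot a_i=g_a\sigma(s_i)-a_i. \tag{1}$$
On the synchronized set, where all $(s_i,a_i)$ equal $(s,a)$, put
$$\alpha=\frac1\tau,\quad \gamma=\frac{g_a}{\tau-1},\quad R=1+\frac\kappa\gamma,\quad a=\alpha g_aw,\quad s=\gamma(Ru-w)-\tfrac\kappa2\mathbf 1 .$$
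Then (1) becomes
$$\dot u=o-u,\qquad \dot w=o-\alpha w,\qquad o=\sigma(\gamma x),\qquad x=Ru-w, \tag{2}$$
and so
$$\dot x=(R-1)o-Ru+\alpha w. \tag{3}$$
We call $\gamma$ the *gain*. The coupling range of [1] reads
$$N-(N-1)\alpha<R<N. \tag{4}$$

Adding multiples of $\mathbf 1$ to $u$ or $w$ does not affect the output. We therefore take $\sum_j u_j=1$ and regard $w$ modulo $\mathbf 1$. Lebesgue measure on this state space is denoted by $|\cdot|$.

The *recall sequence* of a solution lists, in order of time, the items whose output exceeds $3/4$, with immediate repetitions deleted. Our goal is to describe these sequences.

The *winner-take-all (WTA) system* is the limit $\gamma=\infty$ of (2), in the sense of Filippov [10]. For almost every $t$, its output $o(t)$ is a probability vector supported on the *leaders*, the items with maximal $x_j$. It corresponds to $g_a,\omega\to\infty$ with $\tau$ and $\omega/g_a$ fixed.

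A WTA solution, or its initial state, is *regular* if it starts with one leader and has the following property. Whenever the leader $j$ is caught, it is caught by exactly one item $k$, with relative speed $v=\dot x_k-\dot x_j>0$. The lead then passes to $k$. We call this a *switch* $j\to k$, and the time between consecutive switches an *episode*.

## III. Analysis

We first justify the restriction to the synchronized set. The argument is a small extension of [1, Proposition 1] and uses the same change of variables.

**Proposition 1.** *For any $m$, if $\omega>g_a/\tau$, every solution of (1) converges exponentially to the synchronized set.*

*Proof.* Let $D=s_1-s_k$, $S=\sigma(s_1)-\sigma(s_k)$, $r=\alpha g_a/\omega<1$, $Z=rD+a_1-a_k$ and $\mu=r(r+\alpha-1)$. Then
$$\dot D=-(1-r)D-Z-\omega S,\qquad \dot Z=\mu D-(r+\alpha)Z,$$
and $D^\top S\ge0$ by monotonicity of $\sigma$. If $\mu>0$, then $\mu\|D\|^2+\|Z\|^2$ decays exponentially. If $\mu\le0$, then $(\|D\|,\|Z\|)$ is dominated by a solution of the cooperative linear system with matrix
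$$\begin{bmatrix}-(1-r)&1\\-\mu&-(r+\alpha)\end{bmatrix}.$$
This matrix has negative trace and determinant $\alpha>0$. ∎

From now on, all indices refer to items.

### A. Analysis of the winner-take-all limit

**Lemma 1.** *Let $R>1$ and $0\le\alpha<1$.*

*(i) Consider solutions of (2) with $\gamma\to\infty$, parameters tending to $(R,\alpha)$, and converging initial states. A subsequence converges, uniformly on bounded intervals, to a WTA solution, and the outputs converge weakly. If the limiting initial state is regular, each finite initial part of its recall sequence is eventually reproduced.*

*(ii) Almost every state is regular. For a bounded set $B$ and a time $t_*$, regular solutions from $B$ make a bounded number of switches up to time $t_*$. Those that lie in a measurable set $A$ at time $t_*$ have initial states of measure at most $C|A|$, with $C$ independent of $A$.*

*Proof.* (i) The solutions are uniformly Lipschitz, and $o_k\to0$ wherever $k$ is not a leader of the limit. This gives the first claim. By (3), $\dot x_k-\dot x_j$ is smallest when $o$ is the unit vector $e_j$. Near a switch $j\to k$ it is therefore positive for every output. So a regular solution is the only WTA solution with its initial state. For the same reason, along the approximating solutions $x_k-x_j$ changes sign exactly once near each switch.

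(ii) On $[0,t_*]$, the first two derivatives of $\max_j x_j$ are bounded between switches. At a switch, the first derivative jumps up by $v+R-1\ge R-1$. This bounds the number of switches.

Fix the list of leaders up to time $t$. On the corresponding initial states, the time-$t$ map is a local diffeomorphism with Jacobian
$$e^{-(m-1)(1+\alpha)t}\prod_{\text{switches}}\frac{v+2(R-1)}{v}\ \ge\ e^{-2(m-1)t}.$$
It is injective, since the switching times are recovered by integrating backward. Summing over the finitely many lists gives the measure estimate.

Regularity can be lost only on the sets $\{x_j=x_k=x_l\}$ and $\{x_j=x_k,\ v=0\}$, which have codimension two. Their backward orbits under each field $o=e_j$ form a null set. So do the preimages of this null set under the above maps with $t$ rational. ∎

At a switch $j\to k$, write
$$b_i=R(1-u_j+u_i),\qquad i\ne j .$$

**Lemma 2.** *Let $m\ge3$, $R_0\ge2$ and $\Theta=2m(2R_0+5)$. Let $(R,\alpha)$ be close enough to $(R_0,0)$, with $\alpha>0$. For every bounded set $B$ there is a time $t_*$ after which all regular solutions from $B$ satisfy the following.*

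1. *$u>0$, and $|w_j-w_k|\le R+1$ for all $j,k$.*
2. *Every item leads at some time in each interval of length $\Theta$, and every episode lasts at least $1$.*
3. *At each switch $j\to k$, we have $b_k\le0.49$, and $e^{-\Theta}\le b_i\le0.98$ for all $i\ne j$.*

*Proof.* Below, "eventually" is uniform over $B$. Since $o$ is a probability vector, eventually $R(u_j-u_k)\le R+\frac12$. From then on, an item $j$ with $w_j-w_k>R+\frac12$ does not lead, so this difference decays at least at rate $\alpha$. Thus eventually $|w_j-w_k|\le R+1$.

For small $\alpha$ it follows that
$$\frac{d}{dt}\sum_j(w_j-w_k)\ge\frac12-mo_k .$$
Hence $\int o_k\,dt\ge1$ over every interval of length $\Theta$. Eventually, then, $u_k\ge e^{-\Theta}/2$ for all $k$. At a switch $j\to k$ this gives, for $i\ne j$,
$$e^{-\Theta}\le b_i\le2b_k,\qquad Ru_i\le b_k,\qquad Ru_k\le b_k/2. \tag{5}$$

Consider an episode of item $j$ that lasts $T$ and ends with a switch to $k$. Let $b$ be the final value $b_k$. Then $c=be^T$ is the initial value of $R(1-u_j+u_k)$. With $\eta=\alpha(R+1)$ and $t$ measured from the start of the episode,
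$$\tfrac{d}{dt}(x_j-x_k)\ge ce^{-t}-1-\eta .$$
The difference $x_j-x_k$ starts nonnegative and ends at zero with negative slope. Therefore
$$b\le1+\eta,\qquad c-b\le(1+\eta)\log(c/b). \tag{6}$$

We first iterate (6) with $\eta=0$ and $R\ge2$. It then says that $b\le1$ and $b-\log b\ge c-\log c$, which gives:

| if $c\ge$ | 1.5 | 1.68 | 1.82 | 3 |
|---|---|---|---|---|
| then $b<$ | 0.63 | 0.54 | 0.49 | 0.2 |

Let $b'$ be the value of $b$ for the previous episode. By (5), $c\ge R-b'/2$. Starting from $b'\le1$, we obtain successively $c\ge1.5$, $b<0.63$, $c>1.68$ and $b<0.54$ for all later episodes.

Next we improve the bound on $Ru_k$ at the end of an episode.

- If $k$ was not the previous leader, then $Ru_k\le b'$ at the start. At the end, $Ru_k\le b'b/c<0.18$.
- If $k$ was the previous leader, then $c=2R-b'>3$. At the end, $Ru_k\le b/2<0.1$.

All later episodes therefore have $c>1.82$, $b<0.49$ and $T>1$. This computation has finitely many steps, with strict conclusions. By continuity it remains valid for $(R,\eta)$ near $(R_0,0)$. Together with (5), this proves the lemma. ∎

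**Switches as averages.** While $j$ leads, define for $i\ne j$
$$W_i=w_i,\qquad V_i=w_j+\log\big(R(1-u_j+u_i)\big).$$
These $2m-2$ numbers are taken modulo a common constant. They are almost conserved during an episode:
$$\dot W_i=-\alpha w_i,\qquad \dot V_i=-\alpha w_j. \tag{7}$$

At a switch $j\to k$, put $X=w_j$ and $Y=W_k$. Then $b_i=e^{V_i-X}$ and $X-Y=R(u_j-u_k)=R-b_k$. Mark the new coordinates by $+$. For $i\ne j,k$ we have $W_j^+=X$, $W_i^+=W_i$ and
$$\begin{aligned}
Y&=X-R+e^{V_k-X},\\
V_j^+&=Y+\log(R+X-Y),\\
V_i^+&=Y+\log\big(X-Y+e^{V_i-X}\big).
\end{aligned} \tag{8}$$
Put $H=R+X-Y$ and $H_i=X-Y+b_i$. The gradients of the right-hand sides, with respect to $(X,V_k)$, $(Y,X)$ and $(Y,X,V_i)$, are
$$(1-b_k,\ b_k),\qquad \Big(1-\frac1H,\ \frac1H\Big),\qquad \Big(1-\frac1{H_i},\ \frac{1-b_i}{H_i},\ \frac{b_i}{H_i}\Big).$$
The entries of each gradient sum to one. By Lemma 2, the arguments lie in the convex set
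$$1.4\le X-Y\le R,\qquad -\Theta\le V_i-X\le\log0.98\quad(i\ne j).$$
On this set all entries are at least some $p=p(m,R_0)>0$.

Take two solutions that satisfy the bounds of Lemma 2 and both switch from $j$ to $k$, possibly at different times. Let $\delta$ denote the difference of their coordinates at these switches. Integrating the gradients along a segment gives the following rules, in which *average* means a convex combination with all weights at least $p$, and $i\ne j,k$.

- **(a)** $\delta W_k$ is an average of $\delta W_j^+$ and $\delta V_k$.
- **(b)** $\delta W_i^+=\delta W_i$.
- **(c)** $\delta V_j^+$ is an average of $\delta W_k$ and $\delta W_j^+$, and $\delta V_i^+$ is an average of $\delta W_k$, $\delta W_j^+$ and $\delta V_i$.

For fixed weights, these rules define a linear map on vectors $\zeta=(\delta W,\delta V)$ modulo constants. We call it a *step* with incoming item $k$.

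Let $\|\zeta\|$ be the largest entry of $\zeta$ minus the smallest. Let $I$ be the smallest closed interval containing the entries $\delta W_i$. Define the closed cone
$$K=\{\zeta:\ \text{every }\delta V_i\text{ lies in }I\}.$$
On $K$, the norm $\|\zeta\|$ is the length of $I$.

**Lemma 3.** *Let $A$ be a product of consecutive steps in which every item is incoming at least once. If $0\ne\zeta\in K$, then $\|A\zeta\|>\|\zeta\|$, and $A\zeta$ lies in the interior of $K$.*

*Proof.* By (a), $\delta W_j^+-\delta W_k$ is a positive multiple of $\delta W_k-\delta V_k$. If $\delta W_k=\max I$, it follows that $\delta W_j^+\ge\max I$. Otherwise the value $\max I$ is retained, by (b). The same holds for the minimum, so $I^+\supseteq I$. By (c), the cone $K$ is invariant.

Suppose that $I$ never grows, and normalize it to $[0,1]$. An entry $\delta W_i$ does not change until $i$ is incoming. So both $0$ and $1$ occur as incoming values $\delta W_k$. By symmetry, assume that a $0$ precedes a $1$. Then some step with incoming value less than $1$ is immediately followed by a step with incoming value $1$. After the first of these, all $\delta V_i<1$, by (c). The second then gives $\delta W_j^+>1$, a contradiction. Hence $\|A\zeta\|>\|\zeta\|$.

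At a step where $I$ grows, say upward, we have $\delta W_j^+>\delta W_k>\delta V_k\ge\min I$. So $\delta W_k$ is interior to $I^+$, and by (c) so is every $\delta V_i^+$. This property persists. Indeed, if all $\delta V_i$ are interior to $I$, then either $\delta W_k$ is interior to $I$, or the interval grows past it. In both cases (c) applies again. ∎

**Proposition 2.** *Let $m\ge3$ and $R_0\ge2$. There is $\lambda>0$ such that the following holds for all $(R,\alpha)$ close enough to $(R_0,0)$, with $\alpha>0$. For a bounded measurable set $B$ and a word $J$ of length $n$, let $B_J^\gamma$ be the set of states in $B$ whose recall sequence at gain $\gamma$ begins with $J$.*

*(i) There is $C=C(B,m,R,\alpha)$ such that, for all $n$ and $J$,*
$$\lim_{\gamma\to\infty}|B_J^\gamma|=|B_J^\infty|\le Ce^{-\lambda n}.$$

*(ii) In the WTA system, almost every initial state recalls every item infinitely often, in an order that is not eventually periodic. No regular periodic solution is orbitally stable.*

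*Proof.* Take two regular solutions from $B$, and let $t_*$ be as in Lemma 2. Suppose that at time $t_*$ they have the same leader and differ only in one non-leading coordinate $w_i$, by an amount $h$. Suppose also that their next $n$ leaders agree. We show that
$$|h|\le C_0e^{-\lambda n}. \tag{9}$$
Here $\lambda$ and the constants $C_0,C_1,\dots$ depend only on $m$ and $R_0$.

*The effect of $\alpha$.* Let $\zeta$ and $\hat\zeta$ be the differences at the start and the end of corresponding episodes, with leader $j$ and successor $k$. The first episode is counted from $t_*$. Normalize $w_j=0$ at the start. By (7), an episode of length $T\le\Theta$ maps
$$W_i\mapsto e^{-\alpha T}W_i,\qquad V_i\mapsto V_i+\frac{1-e^{-\alpha T}}{\alpha}-T.$$
Therefore $\|\hat\zeta-\zeta\|\le C_1\alpha\,(\max_i|\delta W_i|+|\delta T|)$. Moreover, $T$ equals the decrease of $V_k-w_j$ over the episode.

At the start, $\delta w_j$ is within $C_2\|\zeta\|$ of every entry of $\zeta$. This follows from the first part of (c) at the preceding switch, or from $\delta w_j=\delta V_k$ at time $t_*$. At the end, $\delta w_j$ is within $C_2\|\hat\zeta\|$ of every entry of $\hat\zeta$, by (a). Thus $\|\hat\zeta-\zeta\|\le C_3\alpha(\|\zeta\|+\|\hat\zeta\|)$, and for small $\alpha$,
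$$\|\hat\zeta-\zeta\|\le C_4\alpha\|\zeta\|.$$

*Expansion.* Let $L=\lceil\Theta\rceil+1$. By Lemma 2, every item is incoming in any $L$ consecutive switches. Over $L$ episodes and switches, $\zeta$ is therefore mapped to $A\zeta$, up to an error $C_5\alpha\|\zeta\|$, with $A$ as in Lemma 3.

These products $A$ range over a compact set that does not depend on $\alpha$. The unit vectors of $K$ also form a compact set. By Lemma 3, there is $\Lambda>1$ such that, for small $\alpha$, every $\zeta\in K$ is mapped into $K$ with its norm multiplied by at least $\Lambda$.

At time $t_*$, one entry $\delta W_i$ equals $h$ and all other entries of $\zeta$ vanish. Since $m\ge3$, there is a second entry of $\delta W$. Hence $0\in I$, so $\zeta\in K$ and $\|\zeta\|=|h|$. On the other hand, Lemma 2 bounds the length of $I$ by $2(R+1)$ at all later times. This proves (9), with $\lambda=L^{-1}\log\Lambda$.

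*Measure.* Sort the regular states in $B_J^\infty$ by the number $l$ of switches before $t_*$. By Lemma 1, $l$ is bounded, and we may discard the null set with a switch exactly at $t_*$. After enlarging $C$, we may assume that $n$ exceeds the bound on $l$.

For each $l$, the states reached at time $t_*$ have a common leader and lie in a fixed bounded set. By (9), they meet each line in a fixed non-leading direction $w_i$ in a set of diameter at most $C_0e^{-\lambda(n-l-1)}$. Fubini's theorem and Lemma 1(ii) give the inequality in (i). The limit follows from Lemma 1(i) and dominated convergence.

By (i), each infinite recall sequence is produced by a null set of states, and only countably many sequences are eventually periodic. Every item recurs, by Lemma 2. Finally, an orbitally stable regular periodic solution would share its recall sequence with an open set of states. This proves (ii). ∎

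### B. Analysis at finite gain

Proposition 2 describes the softmax network over finitely many recalls. We now fix the gain and consider infinite time.

An *arrangement* is an ordering $(j_0,\dots,j_{m-1})$ of the items, where $j_0$ is currently recalled. For $\nu\in\{1,2\}$, put $\bar\nu=3-\nu$. A *round with choice $\nu$* continues the recall sequence from $j_0$ as
$$(l_0,\dots,l_{m-1})=(j_0,\ j_\nu,\ j_{\bar\nu},\ j_3,\dots,j_{m-1}).$$
It produces the new arrangement $(l_{m-1},l_0,\dots,l_{m-2})$. So the items wait in a queue, and the first two waiting items may exchange places.

We realize both choices by letting these two items tie and briefly share the output. The length of the sharing is tuned to produce a new tie in the next round.

**Coordinates.** Label the arrangement $(0,1,\dots,m-1)$, and put $q=m-2$ and $\varepsilon=Re^{-R}$. A *reference state* is a state with $x_0=x_1$ and $R(1-u_0+u_1)<1$. Normalize $w_0=R$, and set
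$$P_0=0,\qquad P_i=w_{i+2}\quad(0<i<q),\qquad P_q=R .$$
A reference state is determined by
$$d=x_1-x_2,\qquad \xi_i=P_i-P_{i-1}-R/q\quad(1\le i\le q),\qquad u_1,\dots,u_{m-1},$$
where $\xi$ ranges over the subspace $\sum_i\xi_i=0$. For $m=3$ this subspace is $\{0\}$.

Move all reference states backward for one time unit, with $o=e_0$ and $\alpha=0$. The resulting piece of hyperplane is the *section* of the arrangement, and it inherits the coordinates $(d,\xi,u)$. In it, consider the compact convex set
$$Q=\{\,|d|\le e^{-3R},\quad \|\xi\|_2\le1,\quad 0\le u_i\le e^{-R}/R\ \ (i\ge1)\,\}.$$
For a solution starting in $Q$ at time $-1$, define
$$\theta=\int_{-1}^{1/4}o_{\bar\nu}\,dt .$$

**Lemma 4.** *There is $R_1(m)\ge 10$ such that, for $R\ge R_1(m)$, $\alpha=0$ and $\nu\in\{1,2\}$, all WTA solutions from $Q$ have the following properties.*

*(i) On one of the faces $d=\pm e^{-3R}$ we have $\theta=0$, and on the other $\theta\ge1/4$.*

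*(ii) If $\theta\le3\varepsilon$, the solution performs the round with choice $\nu$. In its last episode it crosses the section of the new arrangement transversally, with the leader ahead by more than $1/2$. The crossing point $(d',\xi',u')$ satisfies*
$$|d'-\theta+\varepsilon|<\frac\varepsilon2,\qquad 0<u_i'<\frac{e^{-R}}R\ \ (i\ge1),\qquad \langle\xi',\xi\rangle>1\ \text{ if }\|\xi\|_2=1. \tag{10}$$

*Proof.* All estimates are uniform over the solutions considered. We write $\rho$ for any quantity that tends to zero as $R\to\infty$. On $Q$ we have $w_1,w_2=O(e^{-R})$.

*The tie.* While item $0$ leads, $\dot x_0-\dot x_i=-1+O(e^{-R})$. So it is caught at a time $t_0\le0$ with $t_0=O(e^{-3R})$. It is caught by item $1$ if $d>0$, by item $2$ if $d<0$, and by both if $d=0$. At that time, for any output, (3) gives $\dot x_0\le-1+\rho$ and $\dot x_1,\dot x_2\ge-|\rho|$. Hence item $0$ loses the lead at once.

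Up to time $1/2$ we have $u_1,u_2<0.4$. By (3), while $o_1+o_2=1$, the quantity $\max(x_1,x_2)$ increases and the other $x_i$ do not. So only items $1$ and $2$ are active on $(t_0,1/2]$. There $|x_1-x_2|$ increases whenever it is nonzero. Thus the two items share the lead up to some time $t_1\in[t_0,1/2]$, and one of them leads alone on $(t_1,1/2]$. If $d\ne0$, then $t_1=t_0$, which proves (i).

During the sharing, $(R-1)(o_1-o_2)=R(u_1-u_2)$, so $o_1,o_2\ge1/4$. Hence $\theta\le3\varepsilon$ forces $t_1-t_0\le12\varepsilon$, and the winner is $\nu$. At time $t_1$,
$$w_0=R+t_0,\qquad w_{\bar\nu}=\theta+O(e^{-R}),\qquad w_\nu=O(\varepsilon),\qquad u_i=O(\varepsilon)\quad(i\ne0).$$

*The episodes.* Suppose that $j$ takes the lead, that $u_j,u_k=\rho$, and that $G=w_k-w_j\ge-1$. With $t$ measured from the start of the episode,
$$x_j-x_i=R-c_ie^{-t}-t+w_i-w_j(0),\qquad 0<c_i\le2R,\qquad c_k=R(1+\rho).$$
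These functions are strictly concave and nonnegative at $t=0$. For $i=k$, the larger zero lies in $(R+G-1,R+G)$. It is therefore
$$T=R+G-b,\qquad b=c_ke^{-T}=\varepsilon e^{-G}(1+\rho).$$
If all remaining items have $w_i\ge w_k+1$, their functions are positive at $T$, and hence on $(0,T]$. The episode then ends with a switch $j\to k$, at which
$$w_j=w_k+R-b,\qquad u_i\le e^{-T}\quad(i\ne j).$$

Since $P_i-P_{i-1}\ge R/q-1$, this applies in turn to all episodes of the round except the last. In the last one, take $k=0$ and continue the linear motion to time $T$. This gives a reference state of the new arrangement. All non-leading items have $w_i\ge w_0-|\rho|$, so at time $T-1$ the leader is ahead by at least $1-|\rho|$. Thus the solution does reach the new section at time $T-1$. The crossing is transversal because $b<1$.

*The new coordinates.* Item $\nu$ ends at $w_\nu=R+\theta-\varepsilon(1+\rho)$. The last episode has $T\ge R+R/q-2$, which gives the upper bound on $u'$. All $u_i'$ are positive, since every item has been active. Moreover, in the old labels,
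$$d'=x_0-x_\nu=\theta-\varepsilon(1+\rho).$$

For $1\le i\le q$, item $l_{i+1}$ starts its episode at level $P_{i-1}+\rho$. It ends at level $P_i+R-\beta_i$, where
$$\beta_i=\varepsilon e^{-R/q}e^{-\xi_i}(1+\rho).$$
For $i=q$, the error $t_0$ is absorbed in $\rho$. With cyclic indices, we obtain $\xi_i'=\xi_i-\beta_i+\beta_{i-1}$, and so
$$\langle\xi',\xi\rangle-\|\xi\|_2^2=\varepsilon e^{-R/q}\Big(\sum_ie^{-\xi_i}(\xi_{i+1}-\xi_i)+\rho\Big).$$
By convexity, $e^{-\xi_i}(\xi_{i+1}-\xi_i)\ge e^{-\xi_i}-e^{-\xi_{i+1}}$, strictly unless $\xi_i=\xi_{i+1}$. The sum therefore has a positive minimum on the unit sphere of $\{\sum_i\xi_i=0\}$. This proves (10). ∎

**Proposition 3.** *Let $m\ge3$ and $R_0\ge R_1(m)$. For all $(R,\alpha,1/\gamma)$ close enough to $(R_0,0,0)$, with $\alpha>0$ and $0<\gamma<\infty$, the softmax system (2) has the following properties.*

*(i) From any arrangement, every infinite sequence of choices is realized by a solution. Periodic sequences are realized by periodic solutions.*

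*(ii) Given any sequence of orderings of the $m$ items, some recall sequence contains them successively as blocks, separated by gaps bounded in terms of $m$.*

*(iii) The flow has positive topological entropy.*

*Proof.* Define the sections, $Q$ and $\varepsilon$ using $R_0$. For (2), $\theta$ is a continuous function on $Q$. We claim that, for parameters close enough to the limit:

- $\theta<\varepsilon/4$ on one $d$-face, and $\theta>3\varepsilon$ on the other;
- where $\theta\le3\varepsilon$, the conclusions of Lemma 4(ii) hold.

By Lemma 1(i), a sequence of counterexamples would have a subsequence converging to a WTA solution covered by Lemma 4. The strict inequalities, the transversal crossing and the regular switches all pass to nearby solutions. It remains to exclude extra recalls near the tie.

Suppose that $o_i>3/4$ for some $i\in\{1,2\}$ at a time before $1/8$. By (3), for every $k\ne i$,
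$$\dot x_i-\dot x_k\ge\tfrac12(R-1)-0.4R-O(\alpha)>0 .$$
So $o_i$ stays above $3/4$ until time $1/4$. For $i=\bar\nu$, this contradicts $\theta\le3\varepsilon$. For $i=\nu$, it shows that item $0$ is not recalled again near the tie. The claim follows.

The transversal crossing defines a continuous map $F_\nu$ on $\{\theta\le3\varepsilon\}$. Choose a continuous $\chi(\theta)\in[0,1]$ that equals $1$ for $\theta\le2\varepsilon$ and $0$ for $\theta\ge3\varepsilon$. On all of $Q$, define the continuous map
$$\tilde F_\nu=\chi F_\nu+(1-\chi)\,(\varepsilon,\,2\xi,\,0).$$
By (10), its value $(d',\xi',u')$ has these properties:

1. $u'$ satisfies the bounds defining $Q$.
2. $d'<-e^{-3R_0}$ on one $d$-face, and $d'>e^{-3R_0}$ on the other.
3. $\langle\xi',\xi\rangle>1$ if $\|\xi\|_2=1$.
4. If $\tilde F_\nu(z)\in Q$, then $\theta<2\varepsilon$, and so $\tilde F_\nu(z)=F_\nu(z)$.

Fix choices $\nu_1,\dots,\nu_n$, with cyclic indices. For $(z_l)\in Q^n$, write $z_l=(d_l,\xi_l,u_l)$ and $\tilde F_{\nu_l}(z_l)=(d_l',\xi_l',u_l')$. Let $\varsigma_l$ be the sign of $d_l'$ on the face $d_l=e^{-3R_0}$. Map $Q^n$ to itself by
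$$d_l\mapsto\Pi\big(d_l+\varsigma_l(d_{l+1}-d_l')\big),\qquad \xi_l\mapsto\Pi(\xi_l+\xi_{l+1}-\xi_l'),\qquad u_{l+1}\mapsto u_l',$$
where $\Pi$ is the nearest-point projection onto the interval or the ball. By Brouwer's theorem there is a fixed point.

At this point, no $d_l$ is an endpoint of its interval, by property 2. If $\|\xi_l\|_2=1$, then $\xi_{l+1}-\xi_l'$ would be a nonnegative multiple of $\xi_l$, contrary to property 3. So the projections are inactive, and $z_{l+1}=F_{\nu_l}(z_l)$ by property 4. This solution realizes the periodic sequence of choices. It is periodic, because the relabeling after $n$ rounds has finite order. Arbitrary sequences follow by letting $n\to\infty$, using compactness of $Q$ and continuity of $\tilde F_\nu$. This proves (i).

Choice $1$ acts on arrangements as an $m$-cycle. Choice $2$ acts as the same cycle composed with an adjacent transposition. These two permutations generate the symmetric group. So any arrangement is reached in a bounded number of rounds, and a round with choice $1$ then displays it. This proves (ii).

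The constructed solutions stay in a compact set, and their rounds have bounded duration. Each recall of $j$ raises $u_j$ above $0.9$, and the items with $u_j>0.8$ appear in the order of recall. Two solutions whose $u$-coordinates stay within $0.1$ of each other therefore recall in the same order. Thus (i) provides $2^n$ solutions that separate within time $O(n)$, which proves (iii). ∎

By (4), $(R,\alpha)\to(N,0)$ as $\tau\to\infty$, uniformly in the coupling range of [1]. Taking $R_0=N$, we can state the results in the original parameters.

**Corollary 1.** *Let $m\ge3$ and $N\ge2$. There are $\tau_0$ and $\gamma_0$, depending on $m$ and $N$, with the following property. If $\tau\ge\tau_0$ and $g_a/\tau<\omega<g_a/(\tau-1)$, then the network (1) synchronizes, and the conclusions of Proposition 2 hold for its synchronized WTA limit. If also $N\ge R_1(m)$ and $g_a\ge\gamma_0\tau$, the conclusions of Proposition 3 hold for (1) itself.*

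Small networks also satisfy Proposition 3 if the coupling is stronger. For any $N\ge2$, choose $R_0>\max(N,R_1(m))$. Propositions 1 and 3 then hold together on a nonempty open set of parameters $(\tau,g_a,\omega)$.

**Example 1.** Take three items $A,B,C$, with parameters as in Proposition 3. Repeating choice $1$ gives the rotation $ABCABC\dots$. Repeating choice $2$ gives $ACBCACBC\dots$, in which one of three identical items is recalled twice as often as each of the others. In every round, the two waiting items may be recalled in either order, independently of all other rounds.

## IV. Conclusions

This paper has examined the order of free recall in a homogeneous, synchronized network with at least three items, slow adaptation, and coupling in the range of [1]. In the winner-take-all limit, almost every initial state recalls all items without ever settling into a periodic order. At large finite gain, and with enough hypercolumns, the network has positive entropy and can display any sequence of orderings. Neither noise nor overlap between patterns is needed.

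Two limitations remain. First, the thresholds are not explicit. Some lower bound on $\tau$ is necessary, since for $R>\tau$ the state $u=e_j$, $w=\tau e_j$ is a stable WTA equilibrium. We expect $\tau_0$ to grow exponentially with $N$, and we make no claim for the parameters simulated in [1]. Second, the solutions of Proposition 3 may form a null set. We have not proved that typical solutions at a fixed finite gain remain aperiodic for all time.
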